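# Near-Minimax Dynamic Policy Regret for Predictive Disturbance-Action Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies online control of linear systems with i.i.d. disturbances, smooth strongly convex costs, and a preview of $W$ cost functions. The benchmark is any sequence of disturbance-action controllers (DACs), with path length $P_T$. Jiang, Li and Xie recently proved $\widetilde O(1+P_T)$ dynamic policy regret for $W$ of order $\log T$, conditional on a sensitivity hypothesis. We give a controller that needs no such hypothesis and, for every $W\ge1$, has regret

$$\widetilde O\big(\varepsilon^2+\min\{\varepsilon^2T,\ \varepsilon^{4/3}T^{1/3}P_T^{2/3}\}\big),\qquad \varepsilon=\rho^W,$$

with an explicit $\rho<1$. A logarithmic horizon gives $O(1)$ regret against every comparator, regardless of its path length. A lower bound of the same form, with a smaller base of the exponential, holds for all causal controllers. For controllable systems and $W$ above a constant, a second controller has regret $e^{-\Omega(W)}(1+S_T)$, where $S_T$ is the squared path length. This dependence is also unavoidable.

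**Index Terms:** online control, predictive control, disturbance-action controller, dynamic policy regret, minimax lower bounds

## I. Introduction

A sensing robot or an energy management system often knows its objectives for the next few steps, but knows neither its later objectives nor the coming disturbances. Online control measures performance in this situation by regret. We ask how much regret a preview of given length removes.

The DAC parameterization gives $\widetilde O(\sqrt T)$ regret against a fixed policy [2]. The regret is polylogarithmic for strongly convex costs and stochastic disturbances [3]. Against a moving comparator, the rate for convex costs is $\widetilde O(\sqrt{T(1+P_T)})$ [4]. Curvature improves this to order $T^{1/3}P_T^{2/3}$ in memoryless learning [5], [7] and in LQR control [6], and [8] extends the reduction of [7] to switching costs. These guarantees do not improve with a preview.

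Regret that decays exponentially in $W$ is known for smoothed optimization [9] and for noise-free controllable systems [10]. It is also known when disturbances are predicted [11]–[13], and for stochastic linear-quadratic problems [14]. These works compare with the optimal trajectory or policy. Their explicit bounds scale with $T$, or with the size or variation of the problem data, rather than with the movement of an arbitrary comparator.

Two other lines of work are related. With one-step lookahead and squared switching costs, $O(1+P_T)$ regret against arbitrary comparators is available [15]. Optimistic methods use gradient hints [16], [17], and the dynamic bound in [17] is of order $\sqrt{(1+P_T)E_T}$, where $E_T$ is the cumulative squared hint error.

The closest work is that of Jiang, Li and Xie [1], whose model we adopt. Their Theorem III.1 and Corollary III.1 give regret $\widetilde O(1+P_T+\mathcal E_{T,W})$ for logarithmic memory and prediction horizons. The term $\mathcal E_{T,W}$ is a sum of $T$ distances between windowed and global minimizers of a total-variation regularized objective. It is controlled there by assuming exponential decay of sensitivity (EDS).

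This paper makes three contributions.

- We remove $\mathcal E_{T,W}$, the EDS hypothesis, the memory truncation error and the additive term $P_T$ (Theorem III.1). The new bound holds for every prediction horizon and memory length, under weaker assumptions. It also covers inexact forecasts.
- For controllable systems, a constant horizon already gives regret $O(1+S_T)$, and longer horizons reduce it exponentially (Theorem III.2).
- We prove lower bounds of the same form as both upper bounds (Theorems IV.1 and IV.2). The remaining gaps are the base of the exponential and factors polynomial in $W$ and $\log T$.

Section II describes the problem and the controllers. Section III proves the upper bounds, Section IV proves the lower bounds, and Section V concludes.

### A. Mathematical notations

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|y\|_{L^2}=(\mathbb E\|y\|^2)^{1/2}$. The notation $O(\cdot)$ hides constants determined by the assumptions of the result in question. The notation $\widetilde O(\cdot)$ also hides factors polynomial in $W$ and $\log T$. Young's inequality means $\|a*b\|_{\ell^2}\le\|a\|_{\ell^1}\|b\|_{\ell^2}$.

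## II. Problem description and algorithm design

Consider the known system

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0,\quad u_0=0,$$

with $w_s=0$ for $s<0$, and put $z_t=(x_t,u_t)$. The costs $c_1,\dots,c_T$ are fixed in advance. Before choosing $u_t$, the controller knows $x_t$, the past disturbances, and the costs up to index

$$n_t=\min\{t+W-1,\,T\}.$$

**Definition II.1 (DAC [2]).** Given a stabilizing gain $K$ and a memory length $H$, a parameter sequence $(M_t)$ plays

$$u_t=-Kx_t+v_t(M_t),\qquad v_t(M)=\sum_{i=1}^HM^{[i-1]}w_{t-i}.$$

The admissible set is $\mathcal M=\{M:\|M^{[i-1]}\|\le\kappa^3\kappa_B(1-\gamma)^i,\ 1\le i\le H\}$.

Let $M_1^*,\dots,M_T^*\in\mathcal M$ be any deterministic comparator, with trajectory $(z_t^*)$. Define

$$DR_T=\mathbb E\sum_{t=1}^T\big(c_t(z_t)-c_t(z_t^*)\big),$$

$$P_T=\sum_{t=2}^T\|M_t^*-M_{t-1}^*\|_F,\qquad S_T=\sum_{t=2}^T\|M_t^*-M_{t-1}^*\|_F^2 .$$

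Note that $S_T\le\operatorname{diam}(\mathcal M)\,P_T$.

### A. Reduction to a strongly convex program

Let $\Sigma=\mathbb E[w_0w_0^\top]$ and $\bar\sigma=\|\Sigma\|^{1/2}$. We equip the parameter space $\mathcal H$ with

$$\langle M,N\rangle=\sum_i\operatorname{tr}\big(M^{[i]}\Sigma N^{[i]\top}\big),\qquad |M|=\langle M,M\rangle^{1/2}\le\bar\sigma\|M\|_F .$$

For a sequence of parameters, $|\cdot|$ denotes the $\ell^2$ norm. If $\Sigma$ is singular, we multiply each block on the right by the orthogonal projector onto the range of $\Sigma$. This changes no input and preserves admissibility, so $\mathcal H$ is a Hilbert space.

Only the first $t$ blocks act at time $t$. Let $\mathcal H_t$ be the subspace on which the later blocks vanish, and let $\mathcal M_t=\mathcal M\cap\mathcal H_t$. Let $U_t\in\mathcal M_t$ be $M_t^*$ with those blocks set to zero, and put $U_0=0$. Since the disturbances are independent and centered,

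$$\|v_t(M)\|_{L^2}=|M|\qquad\text{for }M\in\mathcal H_t .$$

With $\widetilde A=A-BK$, the trajectory is

$$z_t=z_t^0+\sum_{k=0}^{t-1}\Psi_kv_{t-k}(M_{t-k}),\qquad
\Psi_0=\begin{bmatrix}0\\I\end{bmatrix},\quad
\Psi_k=\begin{bmatrix}I\\-K\end{bmatrix}\widetilde A^{k-1}B\ \ (k\ge1),\tag{1}$$

where $z^0$ is the trajectory for $\mathbf M=0$. Define the untruncated objectives

$$J_n(\mathbf M)=\sum_{r=1}^n\mathbb E\,c_r(z_r),\qquad J=J_T,\qquad F_t=J_{n_t}.$$

The function $J_n$ depends only on $M_1,\dots,M_n$. Its partial gradient $\nabla_sJ_n\in\mathcal H_s$ is given by

$$\langle\nabla_sJ_n(\mathbf M),D\rangle=\sum_{r=s}^n\mathbb E\big[\nabla c_r(z_r)^\top\Psi_{r-s}v_s(D)\big],\qquad D\in\mathcal H_s.\tag{2}$$

As in [1], the controller can evaluate expected gradients exactly. We use this ability for (2), where [1] uses it for a truncated surrogate. Our parameters do not depend on the realized disturbances, so $DR_T=J(\mathbf M)-J(\mathbf U)$.

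### B. Online optimization with prediction

A plan over $W$ steps ignores a tail that has an exponentially small effect on the first decision. Ignoring it at every step can still cost order $T$. We therefore pull each decision toward a learned *anchor* $Y_s\in\mathcal H_s$, using a penalty just strong enough to dominate the tail:

$$\psi_s(M)=\lambda|M-Y_s|+\mathbb I_{\mathcal M_s}(M).$$

Here $\mathbb I$ is the convex indicator function. The penalties do not couple different time steps.

At time $t$, the controller keeps $M_1,\dots,M_{t-1}$ fixed and approximately minimizes $F_t+\sum_{s=t}^{n_t}\psi_s$. Precisely, it finds a plan $\mathbf M^t=(M_1,\dots,M_{t-1},M_t^t,\dots,M_{n_t}^t)$ and subgradients $\xi_s^t\in\partial\psi_s(M_s^t)\subset\mathcal H_s$ such that

$$\sum_{s=t}^{n_t}\rho^{s-t}|r_s^t|\le\Gamma\Lambda\varepsilon,\qquad r_s^t=\nabla_sF_t(\mathbf M^t)+\xi_s^t.\tag{3}$$

The accuracy $\varepsilon\ge\rho^W$ is a parameter, and the constants are listed in Section III. The exact minimizer satisfies (3) with zero residuals.

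The anchors come from the following procedure.

**Definition II.2 (Clipped learner).** Fix $\delta>0$ and $\beta=1/(338\delta^2)$. In round $k$, the learner outputs $y_k\in\mathcal H$, observes $\theta_k\in\mathcal H$, and incurs the loss

$$\ell_k=\min\{|y_k-\theta_k|^2,\ \delta^2\}.$$

For $1\le i<k$, expert $i$ has prediction, loss and weight

$$m_k^i=\frac1{k-i}\sum_{s=i}^{k-1}\theta_s,\qquad
\ell_k^i=\min\{|m_k^i-\theta_k|^2,\ 169\delta^2\},\qquad
\pi_k^i=\exp\Big(\beta\sum_{s=i+1}^{k-1}(\ell_s-\ell_s^i)\Big).$$

Set $y_1=0$. For $k\ge2$, choose $j$ to maximize the total weight of the experts within distance $4\delta$ of $m_k^j$. Output the weighted average of the experts within distance $7\delta$ of $m_k^j$.

### C. Anchored predictive control algorithm

**Algorithm 1.** Set $Y_s=0$ for $s\le h$. Split the indices $s>h$ by residue modulo $h$, and give each class its own clipped learner. That learner's output at index $s$ is $Y_s$, and its observation is $\Theta_s$. For $t=1,\dots,T$:

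1. Compute the anchors up to index $n_t$, and a plan satisfying (3).
2. Set $M_t=M_t^t$ and play $u_t=-Kx_t+v_t(M_t)$.
3. Write $\xi_t^t=\phi_t+\nu_t$, where $\phi_t$ is a subgradient of $\lambda|\cdot-Y_t|$ at $M_t$, and $\nu_t\in\mathcal H_t$ is normal to $\mathcal M_t$ at $M_t$.
4. With $t'=\min\{t+h_0,T\}$, compute, when first needed,
$$g_t=\nabla_tF_{t'}(\mathbf M^{t'})+\nu_t,\qquad \Theta_t=M_t-\frac2\mu g_t .$$

The algorithm is causal because $h=h_0+2W$. An anchor $Y_s$ with $s\le n_t$ uses only plans made by time $s-2W<t$, and costs of index at most $s-W-1<t$. Also, $Y_s$ is zero or an average of earlier targets, so $Y_s\in\mathcal H_s$.

**Remark II.1.** A proximal-gradient step $\mathbf M\mapsto\mathbf M^+$ of size $1/L$ produces residuals of norm at most $2L|\mathbf M^+-\mathbf M|$. By Lemma III.1, these steps converge at rate $1-\mu/L$. Hence $O(W)$ steps achieve (3), the same order as in [1], and each proximal map separates over time. The learners require polynomially many additional vector operations.

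Our second controller applies when $(A-BK_0)^p=0$ for some gain $K_0$ and integer $p\ge1$. Every controllable pair admits such a gain, with $p$ at most the state dimension. Let $J^0$ and $\Psi_k^0$ be defined as above with gain $K_0$, memory $T$ and no constraints. Put

$$\mu_0=\frac{\alpha}{1+\|K_0\|^2},\qquad L_0=l\Big(\sum_{k=0}^p\|\Psi_k^0\|\Big)^2,\qquad k_0=\Big\lfloor\frac{W-1}p\Big\rfloor .$$

**Algorithm 2.** Play $u_t=-K_0x_t+v_t(N_t)$ with $N_t=N_t^{k_0}$, where

$$N_s^0=N_{s-W}\quad(\text{zero for }s\le W),\qquad \mathbf N^j=\mathbf N^{j-1}-\frac1{L_0}\nabla J^0(\mathbf N^{j-1}).$$

Since $\Psi^0_k=0$ for $k>p$, the gradient $\nabla_sJ^0$ involves only costs and parameters of index at most $s+p$. Thus $N_t$ requires costs and initial values only up to index $t+W-1$, and these are available at time $t$.

The iteration is the receding-horizon gradient method of [9], [10]. What we add is its initialization by its own delayed output, and the resulting bound against arbitrary comparators.

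## III. Policy regret analysis

**Assumption III.1.** The disturbances $w_t$, $t\ge0$, are i.i.d. with zero mean and $\mathbb E\|w_t\|^2\le\bar w^2$.

**Assumption III.2.** Each $c_t$ is $\alpha$-strongly convex and $l$-smooth, and $\|\nabla c_t(0)\|\le G$.

**Assumption III.3.** For some $\kappa\ge1$, $\kappa_B>0$ and $\gamma\in(0,1)$, we have $\|K\|\le\kappa$, $\|B\|\le\kappa_B$, and $\|\widetilde A^k\|\le\kappa^2(1-\gamma)^k$ for all $k\ge0$.

These follow from the assumptions of [1]. We do not require bounded disturbances, a covariance lower bound, or diagonalizability. They are in force throughout this section. Define

$$\chi=\sqrt{1+\kappa^2},\qquad b=\chi\kappa^2\kappa_B,\qquad \mu=\frac\alpha{\chi^2},\qquad \Lambda=1+\frac{2b}\gamma,\qquad L=l\Lambda^2,$$

$$\tau=\min\Big\{\frac\gamma2,\ \frac{\gamma^2}{6b}\sqrt{\frac\mu l}\Big\},\qquad \rho=1-\tau,\qquad \Gamma=G+\frac{l\bar w}{\gamma}\big(\chi\kappa^2+\Lambda\kappa^3\kappa_B\big).$$

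None of these depends on $T$, $H$, $W$ or the dimensions. Algorithm 1 uses

$$\lambda=\frac{14\,\Gamma\Lambda L}{\mu\tau}\,\varepsilon,\qquad \delta=\frac{4\lambda}\mu,\qquad h_0=\Big\lceil\frac{\log T}{2\tau}\Big\rceil,\qquad h=h_0+2W .$$

We record three estimates. First, $\|\Psi_k\|\le b(1-\gamma)^{k-1}$ for $k\ge1$, and $\rho-(1-\gamma)\ge\gamma/2$. Hence

$$\sum_{k\ge0}\rho^{-k}\|\Psi_k\|\le\Lambda.\tag{4}$$

Second, $\|z_t^0\|_{L^2}\le\chi\kappa^2\bar w/\gamma$, and $|M|\le\kappa^3\kappa_B\bar w/\gamma$ on $\mathcal M$. So every admissible trajectory satisfies

$$\|\nabla c_t(z_t)\|_{L^2}\le\Gamma.\tag{5}$$

Third, separating the block that becomes active at time $t$ gives

$$|U_t-U_{t-1}|\le\bar\sigma\|M_t^*-M_{t-1}^*\|_F+\bar w\kappa^3\kappa_B(1-\gamma)^t,\tag{6}$$

where the first term is absent for $t=1$.

The first lemma shows that curvature survives an exponential reweighting of time. Such reweighting is a classical device [21].

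**Lemma III.1.** *The function $J_n$ is $\mu$-strongly convex and $L$-smooth on $\mathcal H_1\times\dots\times\mathcal H_n$. Moreover, with $\mathbf D=\mathbf M'-\mathbf M$,*

$$\sum_{s\le n}\rho^{2s}\langle\nabla_sJ_n(\mathbf M')-\nabla_sJ_n(\mathbf M),D_s\rangle\ge\frac\mu4\sum_{s\le n}\rho^{2s}|D_s|^2.\tag{7}$$

*Proof.* Let $d_r=z_r'-z_r$ and $\Delta_r=\nabla c_r(z_r')-\nabla c_r(z_r)$. By (1), $[K\ \ I]\,d_r=v_r(D_r)$, and therefore

$$\|d_r\|_{L^2}\ge|D_r|/\chi.\tag{8}$$

This gives $\mu$-strong convexity. By (1) and (2),

$$|\nabla_iJ_n(\mathbf M')-\nabla_iJ_n(\mathbf M)|\le l\sum_{r=i}^n\|\Psi_{r-i}\|\sum_{s\le r}\|\Psi_{r-s}\|\,|D_s|.\tag{9}$$

Two applications of Young's inequality give smoothness with constant $l(\sum_k\|\Psi_k\|)^2\le L$.

By (2), the left side of (7) equals $\sum_r\rho^{2r}\,\mathbb E[\Delta_r^\top(d_r+\tilde d_r)]$, where

$$\tilde d_r=\sum_{k=1}^{r-1}(\rho^{-2k}-1)\Psi_kv_{r-k}(D_{r-k}).$$

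Co-coercivity gives $\|\Delta_r\|^2\le l\,\Delta_r^\top d_r$. Together with strong convexity, this yields

$$\Delta_r^\top(d_r+\tilde d_r)\ge\Delta_r^\top d_r-\frac{\|\Delta_r\|^2}{2l}-\frac l2\|\tilde d_r\|^2\ge\frac\alpha2\|d_r\|^2-\frac l2\|\tilde d_r\|^2 .$$

Put $Q^2=\sum_s\rho^{2s}|D_s|^2$ and $a=1-\gamma$. Young's inequality gives $\sum_r\rho^{2r}\|\tilde d_r\|_{L^2}^2\le C^2Q^2$, where

$$C=\sum_{k\ge1}(\rho^{-k}-\rho^k)\|\Psi_k\|\le\frac{b(1-\rho^2)}{(\rho-a)(1-a\rho)}\le\frac{4b\tau}{\gamma^2}\le\frac23\sqrt{\frac\mu l}.$$

By (8), the left side of (7) is at least $(\frac12-\frac29)\mu Q^2\ge\mu Q^2/4$. ∎

Next we show that each committed decision almost satisfies the optimality condition of the full penalized problem. Let $\mathbf M=\mathbf M^T$ be the executed sequence.

**Proposition III.1.** *For $t\le j\le T$,*

$$|\nabla_tF_j(\mathbf M^j)+\xi_t^t|\le\lambda,\qquad |\nabla_tJ(\mathbf M)-\nabla_tF_j(\mathbf M^j)|\le\lambda\rho^{j-t}.$$

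*Proof.* Fix $k<T$, and let $D_s$ be the difference between the $s$-th entries of $\mathbf M^{k+1}$ and $\mathbf M^k$, for $s\le n_k$. Then $D_s=0$ for $s\le k$. The functions $F_{k+1}$ and $F_k$ differ at most by the cost of index $k+W$. By (2) and (5),

$$\zeta_s:=\nabla_sF_{k+1}(\mathbf M^{k+1})-\nabla_sF_k(\mathbf M^{k+1})\quad\text{satisfies}\quad|\zeta_s|\le\Gamma\|\Psi_{k+W-s}\|.$$

For $k<s\le n_k$, both plans use the same penalty $\psi_s$, so $\langle\xi_s^{k+1}-\xi_s^k,D_s\rangle\ge0$. Hence

$$\langle\nabla_sF_k(\mathbf M^{k+1})-\nabla_sF_k(\mathbf M^k),D_s\rangle\le\big(|r_s^{k+1}|+|r_s^k|+|\zeta_s|\big)|D_s| .$$

Multiply by $\rho^{2s}$ and sum over $s$. With $Q^2=\sum_s\rho^{2s}|D_s|^2$, inequalities (7), (3) and (4) and the condition $\varepsilon\ge\rho^W$ give

$$\frac\mu4Q^2\le Q\sum_{s=k+1}^{n_k}\rho^s\big(|r_s^{k+1}|+|r_s^k|+|\zeta_s|\big)\le3Q\,\Gamma\Lambda\varepsilon\rho^k .$$

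Therefore $|D_s|\le12\Gamma\Lambda\varepsilon\rho^{k-s}/\mu$. Insert this into (9) and use (4). For $t\le k$, we obtain

$$|\nabla_tF_{k+1}(\mathbf M^{k+1})-\nabla_tF_k(\mathbf M^k)|\le\Gamma\Lambda\varepsilon\Big(1+\frac{12L}\mu\Big)\rho^{k-t}\le\frac{13}{14}\tau\lambda\rho^{k-t}.$$

Summing over $t\le k<j$ and adding $|r_t^t|\le\Gamma\Lambda\varepsilon\le\lambda/14$ proves the first claim. Summing over $j\le k<T$ proves the second. ∎

We turn to the anchors. The learner's loss is clipped, but the comparator's loss is not. This asymmetry allows regret on the scale $\delta^2$ even for unbounded targets. Aggregating restarted averages follows [18], and a different use of clipping for square loss appears in [23]. Put $R=1+507\log T$.

**Lemma III.2.** *For any targets, any $1\le i\le k\le T$ and any $U\in\mathcal H$, the clipped learner satisfies*

$$\sum_{s=i}^k\big(\ell_s-|U-\theta_s|^2\big)\le R\delta^2 .$$

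*Proof.* Fix a round $k\ge2$, and let $\bar\pi^i$ be the weights $\pi_k^i$ normalized to sum to one. We first show that

$$\sum_{i<k}\bar\pi^ie^{-\beta\ell_k^i}\le e^{-\beta\ell_k}.\tag{10}$$

Suppose that the experts within $2\delta$ of $\theta_k$ have weight at most $1/2$. Then the left side is at most

$$\tfrac12+\tfrac12e^{-4/338}\le e^{-1/338}\le e^{-\beta\ell_k}.$$

Otherwise, those experts have weight above $1/2$, and all of them lie within $4\delta$ of any one of them. By the choice of $j$, the experts within $4\delta$ of $m_k^j$ also have weight above $1/2$. The two groups share an expert, so $|m_k^j-\theta_k|\le6\delta$.

An expert farther than $7\delta$ from $m_k^j$ then has $\ell_k^i\ge\delta^2\ge\ell_k$. Every other expert lies within $13\delta$ of $\theta_k$, so its loss is not clipped. On that ball, $y\mapsto e^{-\beta|y-\theta_k|^2}$ is concave, because $169\delta^2=1/(2\beta)$. Jensen's inequality for the latter experts proves (10).

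By (10), the total weight of the existing experts does not increase in a round. Each new expert adds weight one, so $\pi_{k+1}^i\le k$. That is,

$$\sum_{s=i+1}^k(\ell_s-\ell_s^i)\le338\,\delta^2\log T .$$

With $n=s-i$, a minimum is at most a convex combination, so

$$\ell_s^i\le\frac n{n+1}|m_s^i-\theta_s|^2+\frac{169\delta^2}{n+1}.$$

By the update formula for a sample variance, the first terms sum over $i<s\le k$ to $\min_U\sum_{s=i}^k|U-\theta_s|^2$. The second terms sum to at most $169\delta^2\log T$. Adding $\ell_i\le\delta^2$ completes the proof. ∎

The next proof replaces the comparator by an unbiased random step function. This idea is due to Wang et al. [7], and we use a Poisson version of it.

**Proposition III.2.** *If $n\le T$ and $V_1,\dots,V_n\in\mathcal H$ satisfy $\sum_{k=2}^n|V_k-V_{k-1}|\le P$, then*

$$\sum_{k=1}^n\big(\ell_k-|V_k-\theta_k|^2\big)\le R\delta^2+6(R\delta^2P)^{2/3}n^{1/3}.$$

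*Proof.* The case $P=0$ is Lemma III.2. Otherwise, choose a piecewise linear, 1-Lipschitz map $\varphi:\mathbb R\to\mathcal H$ and points $0=s_1\le\dots\le s_n\le P$ with $\varphi(s_k)=V_k$. Take a Poisson process on $\mathbb R$ of rate $1/\eta$, and let $\hat s_k$ be its last point before $s_k$. Set

$$\hat V_k=\varphi(\hat s_k)+\eta\varphi'(\hat s_k).$$

The gap $s_k-\hat s_k$ is exponential with mean $\eta$. Integration by parts gives

$$\mathbb E\hat V_k=\int_0^\infty\frac{e^{-r/\eta}}\eta\big(\varphi(s_k-r)+\eta\varphi'(s_k-r)\big)\,dr=V_k .$$

Also, $\mathbb E|\hat V_k-V_k|^2\le\mathbb E(s_k-\hat s_k+\eta)^2=5\eta^2$. Thus $\mathbb E|\hat V_k-\theta_k|^2\le|V_k-\theta_k|^2+5\eta^2$.

The sequence $\hat V$ has at most $1+P/\eta$ constant pieces in expectation. Applying Lemma III.2 on each piece bounds the sum by $R\delta^2(1+P/\eta)+5n\eta^2$. Take $\eta=(R\delta^2P/n)^{1/3}$. ∎

We can now prove the main result.

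**Theorem III.1.** *For all $T,H,W\ge1$, all $\varepsilon\ge\rho^W$, and every comparator, Algorithm 1 satisfies*

$$DR_T\le\frac\mu4\min\Big\{2T\delta^2,\ \ 9hR\delta^2+6\big(hR\bar\sigma\delta^2P_T\big)^{2/3}T^{1/3}\Big\}.$$

*Since $\delta=O(\varepsilon)$, this gives*

$$DR_T\le\widetilde O\Big(\varepsilon^2+\min\big\{\varepsilon^2T,\ \varepsilon^{4/3}T^{1/3}P_T^{2/3}\big\}\Big).$$

*The algorithm does not need to know $P_T$.*

*Proof.* Write $g_t=e_t-\phi_t$, where $e_t=\nabla_tF_{t'}(\mathbf M^{t'})+\xi_t^t$. Proposition III.1 gives $|e_t|\le\lambda$. As a subgradient of a norm, $\phi_t$ satisfies $|\phi_t|\le\lambda$ and $\langle\phi_t,M_t-Y_t\rangle=\lambda|M_t-Y_t|$. Therefore

$$|g_t|\le2\lambda,\qquad\langle g_t,M_t-Y_t\rangle\le0 .$$

The first inequality gives $|M_t-\Theta_t|\le\delta$. Expanding $|Y_t-M_t+2g_t/\mu|^2$ and using the second gives $|M_t-\Theta_t|\le|Y_t-\Theta_t|$. Hence

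$$|M_t-\Theta_t|^2\le\min\{|Y_t-\Theta_t|^2,\ \delta^2\}.\tag{11}$$

Either $t'=T$ or $\rho^{t'-t}\le T^{-1/2}$. In both cases, Proposition III.1 gives $|\nabla_tJ(\mathbf M)-(g_t-\nu_t)|\le\lambda T^{-1/2}$. Since $U_t\in\mathcal M_t$, we have $\langle\nu_t,U_t-M_t\rangle\le0$. Strong convexity of $J$ now yields

$$\begin{aligned}
DR_T&\le\sum_t\Big(\langle g_t,M_t-U_t\rangle+\frac\lambda{\sqrt T}|M_t-U_t|-\frac\mu2|M_t-U_t|^2\Big)\\
&\le\frac{\lambda^2}\mu+\sum_t\Big(\langle g_t,M_t-U_t\rangle-\frac\mu4|M_t-U_t|^2\Big)\\
&=\frac\mu4\Big[\frac{\delta^2}4+\sum_t\big(|M_t-\Theta_t|^2-|U_t-\Theta_t|^2\big)\Big].
\end{aligned}\tag{12}$$

By (11), each summand is at most $\delta^2$. This proves the first bound.

For the second bound, the rounds $t\le h$ contribute at most $h\delta^2$ to the sum. We have $(1-\gamma)^h\le\varepsilon T^{-1/2}$ and $\varepsilon\bar w\kappa^3\kappa_B/\gamma\le\varepsilon\Gamma/l\le\delta$. So (6) gives

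$$\bar P:=\sum_{t>h}|U_t-U_{t-1}|\le\bar\sigma P_T+\delta T^{-1/2}.$$

Along each residue class, $(U_t)$ has path length at most $\bar P$. Apply (11) and Proposition III.2 to each class. By concavity, the cube roots of the class sizes sum to at most $h^{2/3}T^{1/3}$. The rounds $t>h$ therefore contribute at most

$$hR\delta^2+6(hR\delta^2\bar P)^{2/3}T^{1/3}\le7hR\delta^2+6(hR\bar\sigma\delta^2P_T)^{2/3}T^{1/3}.$$

Substituting into (12) completes the proof. ∎

**Corollary III.1.**

1. *With exact previews and $\varepsilon=\rho^W$, any horizon $W\ge(\log T)/(2\tau)$ gives $DR_T\le O(1)$, for every memory length and every comparator.*
2. *Suppose that at time $t$ the controller has only smooth convex forecasts $\hat c_{s|t}$ for $t\le s\le n_t$, and that it learns $c_t$ after acting. Suppose that $\|\nabla\hat c_{s|t}(z_s)-\nabla c_s(z_s)\|_{L^2}\le\epsilon_{s-t}$ along admissible trajectories, for known numbers $\epsilon_k$. If each plan minimizes the penalized forecast objective, Theorem III.1 holds with*
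$$\varepsilon=\rho^W+\Gamma^{-1}\sum_{k=0}^{W-1}\rho^k\epsilon_k .$$

*Proof.* In the first case, $T\varepsilon^2\le1$. In the second, (2) gives $|r_s^t|\le\sum_{j=s}^{n_t}\|\Psi_{j-s}\|\epsilon_{j-t}$, so (3) follows from (4). The anchors use only costs that have already been revealed. ∎

**Remark III.1.** The first part replaces the conditional bound $\widetilde O(1+P_T)$ of [1] by an unconditional constant. The required horizon grows like $\sqrt{l/\alpha}\,\log T$, whereas the condition in [1] is linear in $l/\alpha$. These guarantees concern Algorithm 1, and we make no claim about the algorithm of [1].

**Remark III.2.** Treating memory as delayed gradient feedback follows [16], [17], and interleaving learners to absorb delay follows [19]. The norm penalty resembles the constraint reduction of [20]. The step specific to this paper is (11): planning with that penalty clips the anchor's loss at the scale of the unseen tail.

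When the system admits a deadbeat gain, the factor $T^{1/3}$ can be removed altogether.

**Theorem III.2.** *Suppose that $(A-BK_0)^p=0$, and let $q=(1-\mu_0/L_0)^{k_0}$. If $32L_0q^2\le\mu_0$, which holds for all $W$ above a constant independent of $T$ and $H$, then Algorithm 2 satisfies*

$$DR_T\le C_0L_0W^2q^2\,(1+S_T)$$

*for every comparator. The constant $C_0$ depends only on $\bar w,\kappa,\kappa_B,\gamma$ and $\|K_0\|$.*

*Proof.* We first rewrite the comparator using the gain $K_0$. Its state is $x_t^*=\sum_{i=1}^tX_t^{[i-1]}w_{t-i}$ for deterministic coefficients $X_t$. The parameters $N_t^*=U_t+(K_0-K)X_t$ generate the same trajectory under $K_0$, so $DR_T=J^0(\mathbf N)-J^0(\mathbf N^*)$.

Let $\mathsf Z$ be the isometry that moves every block to the next lag, and let $\Delta$ denote the backward difference in time, with $X_0=0$ and $N^*_0=0$. The dynamics give

$$\Delta X_1=(I,0,\dots),\qquad\Delta X_{t+1}=\mathsf Z\big(\widetilde A\,\Delta X_t+B\,\Delta U_t\big).$$

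By Young's inequality and (6),

$$|\Delta\mathbf X|\le\frac{\kappa^2}\gamma\big(\bar w+\kappa_B|\Delta\mathbf U|\big),\qquad|\Delta\mathbf U|\le\bar\sigma\sqrt{S_T}+\frac{\bar w\kappa^3\kappa_B}\gamma .$$

Since $\bar\sigma\le\bar w$, it follows that $V:=|\Delta\mathbf N^*|$ satisfies $4V^2\le C_0(1+S_T)$.

The first paragraph of the proof of Lemma III.1 shows that $J^0$ is $\mu_0$-strongly convex and $L_0$-smooth. Let $\mathbf N^\circ$ be its minimizer. Let $\mathsf S$ delay a sequence by one time step, inserting zero first and dropping the last entry. This map is nonexpansive, and $|\mathsf S^W\mathbf N^*-\mathbf N^*|\le WV$. Put

$$E=|\mathsf S^W\mathbf N-\mathbf N^\circ|,\qquad E_*=|\mathbf N^*-\mathbf N^\circ| .$$

The sequence $\mathbf N$ results from $k_0$ gradient steps started at $\mathsf S^W\mathbf N$, so $|\mathbf N-\mathbf N^\circ|\le qE$. The triangle inequality through $\mathsf S^W\mathbf N^\circ$, $\mathsf S^W\mathbf N^*$ and $\mathbf N^*$ gives

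$$E\le qE+2E_*+WV .$$

As $q\le1/2$, we get $E^2\le32E_*^2+8W^2V^2$. Comparing both costs with $J^0(\mathbf N^\circ)$ gives

$$DR_T\le\frac{L_0}2q^2E^2-\frac{\mu_0}2E_*^2\le\Big(16L_0q^2-\frac{\mu_0}2\Big)E_*^2+4L_0W^2q^2V^2 .$$

The coefficient of $E_*^2$ is nonpositive, which proves the claim. ∎

Algorithm 1 plays parameters in $\mathcal M$. Algorithm 2 uses a different base gain and all past disturbances, so it may play outside the comparator class.

## IV. Lower bounds

In this section, a controller is any causal rule with preview $W$, possibly nonlinear and randomized. The first bound hides an estimation problem just beyond the preview. Its division into random blocks is standard [22].

**Theorem IV.1.** *Let $\gamma\in(0,1)$, $H,W\ge1$, $T\ge4W$ and $P\ge0$, and put $\varepsilon_0=\gamma(1-\gamma)^{2W-1}/4$. There is a system of dimension $2W+2$, with $K=0$, $\kappa=\bar w=1$ and $\kappa_B=\gamma$, that has the following property. For every controller, there are costs with $\alpha=1$, $l=4$, $G=0$ and a comparator with $P_T\le P$ such that*

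$$DR_T\ge\frac1{24}\Big(\varepsilon_0^2+\min\big\{\varepsilon_0^2T,\ \varepsilon_0^{4/3}T^{1/3}P^{2/3}\big\}\Big).$$

*Proof.* Let $a=1-\gamma$ and $n=W+1$. Let $Z$ be the $n\times n$ shift with $Ze_j=e_{j+1}$ and $Ze_n=0$. With independent uniform signs $\omega_t$, consider $x=(x^{\rm r},x^{\rm c})$ and

$$x^{\rm r}_{t+1}=aZx^{\rm r}_t+\omega_te_1,\qquad x^{\rm c}_{t+1}=aZx^{\rm c}_t+\gamma u_te_1 .$$

Put $\varrho_t=\gamma^2\sum_{0\le j<\min\{n,T-t\}}a^{2j}\in[0,1]$, and define

$$c_t(x,u)=\|x\|^2+(2-\varrho_t)u^2-\vartheta_{t-W}\,x^{\rm r}(W+1)\,x^{\rm c}(W).$$

Here $\vartheta_t\in\{\pm1\}$ for $1\le t\le T-W$, and $\vartheta_t=0$ otherwise. The Hessian has eigenvalues in $[1,4]$. At time $t$, the preview reveals only $\vartheta_1,\dots,\vartheta_{t-1}$.

The dynamics give

$$x^{\rm r}_{t+W}(W+1)=a^W\omega_{t-1},\qquad x^{\rm c}_{t+W}(W)=\gamma a^{W-1}u_t,\qquad\sum_{t=1}^T\|x_t^{\rm c}\|^2=\sum_{t=1}^T\varrho_tu_t^2 .$$

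Up to a term that does not depend on the inputs, the total cost is therefore

$$2\varepsilon_0^2\sum_{t=1}^T(\hat u_t-\vartheta_t)^2,\qquad\hat u_t=\omega_{t-1}u_t/\varepsilon_0 .$$

Let $k=\min\{T,\lceil(\varepsilon_0T/P)^{2/3}\rceil\}$, with $k=T$ if $P=0$, and let $s=1/(2\sqrt k)$. Divide $\{1,\dots,T\}$ into consecutive blocks of length $k$, the last possibly shorter. On each block, let $\bar\vartheta_t$ be an independent uniform choice from $\{\pm s\}$. Given these choices, draw the signs $\vartheta_t$, $t\le T-W$, independently with means $\bar\vartheta_t$.

The comparator $u_t=\varepsilon_0\bar\vartheta_t\omega_{t-1}$ is admissible, since $\varepsilon_0\le\gamma a$. Its path length is zero if $k=T$, and otherwise at most $2s\varepsilon_0T/k\le P$.

For $t\le T-W$, the controller has seen $j<k$ signs from the current block. Let $f_\pm$ be their probability mass functions under the means $\pm s$. The least mean squared error for estimating $\bar\vartheta_t$ is

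$$s^2\sum\frac{2f_+f_-}{f_++f_-}\ge s^2\Big(\sum\sqrt{f_+f_-}\Big)^2=s^2(1-s^2)^j\ge\frac34s^2,$$

where the first inequality is Cauchy–Schwarz. Hence

$$\mathbb E\big[(\hat u_t-\vartheta_t)^2-(\bar\vartheta_t-\vartheta_t)^2\big]=\mathbb E(\hat u_t-\bar\vartheta_t)^2\ge\tfrac34s^2 .$$

In each of the last $W$ rounds, the same difference is at least $-s^2$. Since $T\ge4W$, the average regret is at least

$$2\varepsilon_0^2s^2\big(\tfrac34(T-W)-W\big)\ge\frac{\varepsilon_0^2T}{8k}.$$

With $X=\min\{T,T^{1/3}(P/\varepsilon_0)^{2/3}\}$, we have $T/k\ge\max\{1,X/2\}\ge(1+X)/3$. Some realization of the costs and comparator attains at least the average. ∎

**Remark IV.1.** For these constants, Theorem III.1 has $\rho=1-\gamma/24$. For $\gamma\le1/2$, both bounds are thus the same expression evaluated at $\varepsilon=e^{-\Theta(\gamma W)}$, up to factors polynomial in $1/\gamma$, $W$ and $\log T$. The example also has $A^{W+1}=0$. So the bound of Theorem III.2 fails in general at $W=p-1$, and a threshold on $W$ is necessary.

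**Remark IV.2.** In larger dimension, the bound persists under the stronger assumptions of [1]. Take $n>T$ and let $Z$ be the cyclic shift. Then $A$ is normal, and nothing wraps around before time $T$, so the proof is unchanged.

To make $\Sigma$ nonsingular, add independent noises $\pm\sigma$ to all remaining coordinates. For fixed inputs and $\sigma\le1$, this changes the total cost $\mathcal C$ by at most $C\sigma(1+\mathcal C)$, where $C$ depends only on $T$ and $n$. A controller for the original system can simulate the added noises privately, and the comparator's cost is bounded. For small enough $\sigma$, the theorem therefore holds with $1/48$ in place of $1/24$.

The second bound concerns a scalar controllable system. Related bounds, in terms of the variation of a tracking target, appear in [9], [10].

**Theorem IV.2.** *Consider $x_{t+1}=x_t/2+u_t+w_t$ with uniform sign disturbances, $K=0$, $\kappa=\kappa_B=1$ and $\gamma=1/2$. Let $1\le n\le T-W$ and $H\ge6W+\log_4(12T)$. For every controller, there are costs $c_t=q_tx^2+u^2$ with $q_t\in\{1,2\}$ and a comparator with $S_T\le P_T\le11n$ such that*

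$$DR_T\ge\tfrac12\,4^{-6W}n .$$

*Proof.* Draw $q_{W+1},\dots,q_{W+n}$ independently and uniformly, and set the other weights to one. Let $f(y)=y/(4+4y)$, and define

$$\Pi_{T+1}=0,\qquad\Pi_t=q_t+f(\Pi_{t+1}),\qquad K_t=2f(\Pi_{t+1})\in[0,\tfrac12].$$

Completing squares shows that the expected cost of any controller exceeds that of $u_t=-K_tx_t$ by

$$\sum_t(1+\Pi_{t+1})\,\mathbb E(u_t+K_tx_t)^2 .$$

All $\Pi_t$ lie in $[0,3]$, where $1/64\le f'\le1/4$. Flipping $q_{t+W}$ therefore changes $K_t$ by at least $2\cdot64^{-W}$. For $t\le n$, this weight is independent of $x_t$, $u_t$ and the other weights. Since $\mathbb Ex_t^2\ge1$, the average excess cost is at least $64^{-2W}n=4^{-6W}n$.

The optimal feedback has DAC coefficients

$$M_t^{[i-1]}=-K_t\prod_{j=1}^{i-1}\big(\tfrac12-K_{t-j}\big),$$

where $K_s=K_1$ for $s\le0$. They lie in $[-2^{-i},0]$. Take their first $H$ blocks as the comparator. The untruncated coefficients minimize the full-memory objective $J$, which is $36$-smooth because $l=4$ and $\sum_k\|\Psi_k\|=3$. Truncation thus costs at most

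$$18T\sum_{i>H}4^{-i}=6T4^{-H}\le\tfrac12\,4^{-6W}.$$

It remains to bound the path length. The recursion gives $\sum_t|\Pi_t-\Pi_{t+1}|\le\frac43(n+3)$, so $\sum_t|K_t-K_{t-1}|\le\frac23(n+3)$. The $i$-th coefficient is, up to sign, a product of $i$ factors in $[0,\frac12]$. Hence

$$P_T\le\tfrac23(n+3)\sum_{i\ge1}i\,2^{-(i-1)}=\tfrac83(n+3)\le11n .$$

Every increment has norm at most one, so $S_T\le P_T$. Some realization of the weights attains at least the average regret. ∎

Taking $n=T-W$ shows that bounded regret against all comparators requires $W=\Omega(\log T)$, even in one dimension. The horizon in Corollary III.1 therefore has the optimal order.

## V. Conclusion

A preview of length $W$ reduces predictive disturbance-action control to a learning problem on an exponentially small scale. This gives a regret bound for every horizon without a sensitivity hypothesis, and constant regret against all DAC sequences at a logarithmic horizon. For controllable systems, a constant horizon suffices for regret controlled by the squared path length. The lower bounds match the form of both results. The exact base of the exponential, the logarithmic factors, and the case of an unknown disturbance distribution remain open.
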